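# Exact convergence orders of rank-1 lattice sampling for several ranges of hybrid smoothness and Sobolev error norms

Claude

*Autonomous unpublished manuscript*

We study the recovery of periodic functions of $d\ge2$ variables, with isotropic smoothness $\alpha$ and dominating mixed smoothness $\beta$, from samples on one rank-1 lattice of size at most $M$. The error is measured in the norm with isotropic order $r\ge0$ and mixed order $0\le t<\beta$. We assume that $\delta=\alpha+\beta-r-t>0$ and that the functions are continuous by embedding. Our main result is a construction of lattices that attain the lower bound $M^{-\delta/2}$, without logarithmic factors, whenever $\alpha\ge0$, $\beta>1/2$ and $(\alpha+2\beta)\delta<\beta(\beta-t)$. This covers the recovery of $H^\beta_{\rm mix}$ in the energy norm $H^1$ for $1<\beta<2$ in every dimension. We also determine the exact order for $\alpha<0$, and for $\alpha>0$ with the error in $L^2$. In the latter case the exponent is $\beta/2+\alpha/d$ for even $d$. In these two cases, worst-case perturbations of the nodes of size $\varepsilon\le1$ add exactly a term of order $\varepsilon^\delta$. Constants may depend on $d$.

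*Keywords and phrases:* approximation of multivariate functions, trigonometric polynomials, rank-1 lattice, energy norm, hybrid smoothness, perturbed nodes

*AMS Mathematics Subject Classification:* 65T40, 42A10, 41A25

## 1 Introduction

Functions of many variables with mixed smoothness are well approximated by trigonometric polynomials with frequencies in hyperbolic crosses. If the error is measured in an energy norm, thinner index sets suffice and the logarithmic factors in the number of degrees of freedom disappear, cf. [4]. Rank-1 lattices are attractive sampling sets for such polynomials, because all coefficients are obtained from one univariate FFT. Their use for recovery goes back at least to Temlyakov [13].

Kämmerer, Potts and Volkmer [10] analysed this method in the scale $\mathcal H^{\alpha,\beta,\gamma}$ of isotropic and dominating mixed smoothness, with the error measured in $\mathcal H^{r,t,\gamma}$. Their bounds [10, Theorem 3.7, Corollaries 3.8 and 5.3] have the form $N^{-\delta}$, where $\delta=\alpha+\beta-r-t$ and $N$ is the refinement of the index set. In the Hilbert space setting they require more than half an additional order of mixed smoothness. The size of the lattice is bounded by the squared cardinality of the index set.

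Let $g_M$ denote the smallest worst-case error attainable on a rank-1 lattice of size at most $M$. The closest earlier work on $g_M$ is that of Byrenheid, Kämmerer, Ullrich and Volkmer [5], where the letters $\alpha$ and $\beta$ are interchanged. For purely isotropic and purely mixed error norms, they obtained
$$
M^{-\delta/2}\lesssim g_M\lesssim M^{-\delta/2}
\begin{cases}(\log M)^{\frac{d-2}2\delta+\frac{d-1}2},&\alpha=0,\\ (\log M)^{\frac{d-2}2\delta},&\alpha<0,\end{cases}
$$
cf. [5, Tables 1.1–1.3]. The logarithms were removed for $\alpha=0$, $d=2$ and isotropic error norms [5, Table 1.4], and for $\alpha<0$ and the $L^2$ error [11]. For $\alpha>0$, the estimates in [10] give the $L^2$ exponent $\beta/2+\alpha/(2d)$ on Wiener type spaces, far from the lower bound. Later work obtains faster rates by leaving the setting of one full lattice, e.g., by multiple, shifted or subsampled lattices [2, 6, 8, 12].

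In this paper, we determine the exact order of $g_M$ in three ranges, under the standing assumptions (2.1) below.

- (I) If $\alpha\ge0$, $\beta>1/2$ and $(\alpha+2\beta)\delta<\beta(\beta-t)$, then $g_M\asymp M^{-\delta/2}$. For $\alpha=0$, the last condition reads $2r>\beta-t$.
- (II) If $\alpha<0$, then $g_M\asymp M^{-\delta/2}$.
- (III) If $\alpha>0$ and $r=t=0$, then $g_M\asymp M^{-1/\kappa}$, where
$$
\kappa=\frac{\lfloor d/2\rfloor}{\alpha+\beta\lfloor d/2\rfloor}+\frac{\lceil d/2\rceil}{\alpha+\beta\lceil d/2\rceil}.\tag{1.1}
$$

For $d\ge3$, statement (III) improves both the upper and the lower bound by a power of $M$. The remaining parameters are not settled here. They include the $L^2$ error for $\alpha=0$.

The main tool for (I) is a deliberately degenerate lattice. We take $M=PP'$ with two primes of comparable size and a generating vector congruent to $(1,\dots,1)$ modulo $P$. Two frequencies of moderate size can then alias only if their coordinate sums agree. Hence a large frequency near a coordinate axis cannot alias with a frequency from the bulk of the hyperbolic cross. These pairs cause the factor $(\log N)^{d-2}$ in the usual bound for the lattice size. The remaining harmful pairs are few enough to be excluded modulo $P'$.

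The paper is organized as follows. Section 2 fixes the notation and collects standard tools. In Section 3, we construct the new lattices and prove (I) in Theorem 3.5. Proposition 3.6 shows that a restriction on the parameters is necessary for $\alpha>0$. Statements (II) and (III) are proved in Theorem 4.3. Section 5 treats perturbed nodes, see Theorem 5.2 and Corollary 5.3. We conclude in Section 6.

## 2 Prerequisite

### 2.1 Function spaces and frequency index sets

For $\gamma\in(0,1]^d$, we use the weights of [10],
$$
\omega^{\alpha,\beta,\gamma}(k)=\max(1,\|k\|_1)^\alpha\prod_{s=1}^d\max(1,\gamma_s^{-1}|k_s|)^\beta,\qquad k\in\mathbb Z^d .
$$
We abbreviate $\omega=\omega^{\alpha,\beta,\gamma}$ and $v=\omega^{r,t,\gamma}$. The norm of $\mathcal H^{\alpha,\beta,\gamma}(\mathbb T^d)$ is $\|f\|_\omega=(\sum_k\omega(k)^2|\hat f_k|^2)^{1/2}$, and $\|f\|_v$ is defined in the same way. Throughout the paper,
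$$
d\ge2,\quad r\ge0,\quad \beta>t\ge0,\quad \delta:=\alpha+\beta-r-t>0,\quad \mu:=\min\Big(\alpha+\beta,\ \beta+\frac\alpha d\Big)>\frac12. \tag{2.1}
$$
Constants in $\lesssim$ and $\asymp$ depend only on $d,\alpha,\beta,r,t,\gamma$. We put
$$
\lambda:=\frac{\alpha+\beta}\beta,\qquad \theta:=\frac{\delta}{\beta-t}.
$$

The *level* of $k\in\mathbb Z^d$ is the componentwise smallest $j\in\mathbb N_0^d$ such that $k$ lies in the box
$$
B_j:=\{h\in\mathbb Z^d:|h_s|\le2^{j_s},\ s=1,\dots,d\}.
$$
For $m'\le m$, the box $B_m$ is covered by $2^{|m|_1-|m'|_1}$ integer translates of $B_{m'}$.

We write $j^+=\max_sj_s$ and $j^-=|j|_1-j^+$. Both are nondecreasing and positively homogeneous functions on $[0,\infty)^d$. The same holds for
$$
W(j):=(\alpha+\beta)j^++\beta j^-=\alpha j^++\beta|j|_1\ \ge\ \mu|j|_1 .
$$
If $k$ has level $j$, then
$$
\omega(k)\asymp2^{W(j)},\qquad v(k)\asymp2^{(r+t)j^++tj^-}.\tag{2.2}
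$$
Thus $\mu>1/2$ gives $\sum_k\omega(k)^{-2}<\infty$, and all Fourier series below converge absolutely. For $\mu\le1/2$ this sum diverges and point evaluations are unbounded.

For $\tau>0$ and $n\in\mathbb N_0$, we define
$$
H_n^\tau:=\{k\in\mathbb Z^d:\ \text{the level $j$ of $k$ satisfies } j^-\le\tau(n-j^+)\}\subset[-2^n,2^n]^d .
$$
This is a dyadic version of the set $\mathcal I_N^{d,T,\gamma}$ in [10], with $N=2^n$ and $T=1-\tau$. Note that $k\in H_n^\lambda$ if and only if $W(j)\le(\alpha+\beta)n$. Since $\omega(k)/v(k)\asymp2^{(\beta-t)(\theta j^++j^-)}$, we have
$$
v(k)/\omega(k)\lesssim2^{-\delta n}\qquad\text{for }k\notin H_n^\theta.\tag{2.3}
$$

### 2.2 Sampling at rank-1 lattice nodes

The rank-1 lattice $\Lambda=\Lambda(z,M)$ consists of the nodes $x_\nu=\nu z/M \bmod 1$, $\nu=0,\dots,M-1$. Its dual lattice is $\Lambda^\perp=\{h\in\mathbb Z^d:h\cdot z\equiv0\pmod M\}$. We write $k\sim l$ if $k-l\in\Lambda^\perp$. The lattice is *reconstructing* for $I\subset\mathbb Z^d$ if no two distinct elements of $I$ are equivalent.

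Let $e_k(x)=\mathrm e^{2\pi\mathrm i k\cdot x}$, $\Pi_I=\operatorname{span}\{e_k:k\in I\}$, and
$$
S_If=\sum_{k\in I}\hat f_ke_k,\qquad
\tilde S_If=\sum_{k\in I}\Big(\frac1M\sum_{\nu=0}^{M-1}f(x_\nu)\overline{e_k(x_\nu)}\Big)e_k=\sum_{k\in I}\Big(\sum_{l\sim k}\hat f_l\Big)e_k .
$$
The operator $\tilde S_I$ is computed by one FFT of length $M$, cf. [10, Algorithm 3]. If $\Lambda$ is reconstructing for $I$, the classes of the frequencies $k\in I$ are disjoint. The Cauchy–Schwarz inequality then bounds the truncation and the aliasing error by
$$
\|f-\tilde S_If\|_v^2\le\Big(\sup_{k\notin I}\frac{v(k)^2}{\omega(k)^2}+\max_{k\in I}v(k)^2\sum_{l\sim k,\ l\ne k}\omega(l)^{-2}\Big)\|f\|_\omega^2.\tag{2.4}
$$

The following component-by-component argument is known, cf. [7, 9].

**Lemma 2.1.** *Let $D\subset\mathbb Z^d$ be finite, and let $P$ be a prime larger than $|D|$ and $\max_{h\in D}\|h\|_\infty$. Then there is $z\in\mathbb Z^d$ with $h\cdot z\not\equiv0\pmod P$ for all $h\in D\setminus\{0\}$.*

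*Proof.* Choose $z_1,\dots,z_d$ successively. Each $h$ whose last nonzero component is $h_s$ excludes exactly one residue for $z_s$. ∎

For a finite node set $Y$, let $e(Y)=\inf_A\sup_{\|f\|_\omega\le1}\|f-A(f|_Y)\|_v$, where $A$ ranges over all maps, linear or not. We define
$$
g_M:=\inf\{e(\Lambda(z,M')):z\in\mathbb Z^d,\ M'\le M\}.
$$
The choice $A=0$ gives $e(Y)\lesssim1$. If $f\ne0$ vanishes on $Y$, comparing $f$ and $-f$ gives $e(Y)\ge\|f\|_v/\|f\|_\omega$.

The next lemma is the argument of [5, Section 3]. It goes back to Smolyak and Korobov, see [6, Appendix B].

**Lemma 2.2.** *Let $\Lambda$ have size at most $M$.*

*(a) If $X_1,\dots,X_d\ge0$ and $\prod_s(\lfloor X_s\rfloor+1)>M$, there is $h\in\Lambda^\perp\setminus\{0\}$ with $|h_s|\le X_s$ for all $s$.*

*(b) If $k\sim l$ and $k\ne l$, then $e(\Lambda)\ge2^{-1/2}\max(v(k),v(l))/\max(\omega(k),\omega(l))$.*

*In particular, $g_M\gtrsim M^{-\delta/2}$.*

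*Proof.* Two integer points of $\prod_s[0,X_s]$ are equivalent, which gives (a). The function $e_k-e_l$ vanishes on $\Lambda$, which gives (b). Finally, apply (a) with $X=(\sqrt M,\sqrt M,0,\dots,0)$, and (b) with $k=(h_1,0,\dots,0)$ and $l=k-h$. We obtain $e(\Lambda)\gtrsim\|h\|_\infty^{-\delta}\ge M^{-\delta/2}$. ∎

**Remark 2.3.** The space $\mathcal A^{\alpha,\beta,\gamma}$ of [10] has the norm $\sum_k\omega(k)|\hat f_k|\ge\|f\|_\omega$. All our lower bounds use functions with two Fourier coefficients. Therefore, all orders proved below also hold for $\mathcal A^{\alpha,\beta,\gamma}$, under the same assumptions.

## 3 Approximate reconstruction on rank-1 lattices that separate coordinate sums

In this section, we assume
$$
\alpha\ge0,\qquad\beta>\tfrac12,\qquad(1+\lambda)\theta<1.\tag{3.1}
$$
The last condition is the same as $(\alpha+2\beta)\delta<\beta(\beta-t)$. We fix $\theta'>\theta$ with $\eta:=1-(1+\lambda)\theta'>0$, and we put $c=2+\log_2d$ and $\Sigma(k)=k_1+\dots+k_d$.

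Let $n\in\mathbb N$. For $u\in\{0,\dots,n\}$, we define the threshold
$$
b(u):=\lambda(n-u)+\theta'u .
$$
Since $\theta'<1\le\lambda$, it is decreasing in $u$, and $b(u)\le\lambda n$.

### 3.1 Construction of the lattices

Equality of coordinate sums restricts the possible levels.

**Lemma 3.1.** *Let $k$ and $l$ have levels $j$ and $m$, and let $\Sigma(k)=\Sigma(l)$. Then $m^+\ge j^+-j^--c$.*

*Proof.* We may assume $j^+\ge1$. Solving $\Sigma(k)=\Sigma(l)$ for a largest component of $k$ gives
$$
2^{j^+-1}<\|k\|_\infty\le(d-1)2^{j^-}+d\,2^{m^+}\le2d\,2^{j^-+m^+}.\qquad∎
$$

For $q\ge0$, we define
$$
\mathcal M(u,q):=\{m\in\mathbb N_0^d:\ \lambda m^++m^-\le b(u)+q,\quad m^+\ge n-(1+\theta)u-c\}.
$$
The number of these levels is bounded independently of $n$.

**Lemma 3.2.** *We have $|\mathcal M(u,q)|\lesssim(1+u+q)^d$. Every $m\in\mathcal M(u,q)$ satisfies*
$$
\theta u+|m|_1\le n-\eta u+q+(\lambda-1)c.\tag{3.2}
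$$

*Proof.* From $b(u)\le\lambda n$ and $\lambda\ge1$, we infer
$$
n-(1+\theta)u-c\le m^+\le n+q,\qquad m^-\le q+\lambda\big((1+\theta)u+c\big).
$$
This gives the cardinality. Moreover,
$$
|m|_1=\lambda m^++m^--(\lambda-1)m^+\le n-u+\theta'u+(\lambda-1)\theta u+q+(\lambda-1)c .
$$
Adding $\theta u$ and using $\theta'+\lambda\theta\le1-\eta$ yields (3.2). ∎

Let $D$ be the set of all $h\in\mathbb Z^d$ with $\Sigma(h)=0$ that lie in one of the following sets:

1. $B_j+B_m$, where $u=n-j^+\ge0$, $j^-\le\theta u$ and $m\in\mathcal M(u,0)$;
2. $B_m+B_m$, where $|m|_1\le n$.

**Lemma 3.3.** *We have $|D|\lesssim2^n$, and $\|h\|_\infty\le2^{n+1}$ for all $h\in D$.*

*Proof.* All levels involved have components at most $n$, which gives the second claim.

A vector with $\Sigma(h)=0$ is determined by any $d-1$ of its components. In a set of the first kind, we omit a component in which $j$ is maximal. By (3.2), the number of vectors in this set is
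$$
\lesssim2^{j^-+|m|_1}\lesssim2^{n-\eta u}.
$$
For given $u$, there are $\lesssim(1+u)^{d-1}$ choices of $j$ and $\lesssim(1+u)^d$ choices of $m$. The sum over $u$ is therefore $\lesssim2^n$.

A set of the second kind contributes $\lesssim2^{m^-}\le2^{n(1-1/d)}$ vectors. There are at most $(n+1)^d$ such sets. ∎

---

**Algorithm 1** Construction of the lattice $\Lambda_n$.

*Input:* $n\in\mathbb N$ and parameters satisfying (2.1) and (3.1).

1. Let $P$ be the least prime larger than $d\,2^{n+1}$, and $P'$ the least prime larger than $\max(P,|D|)$.
2. By Lemma 2.1, find $z'$ with $h\cdot z'\not\equiv0\pmod{P'}$ for all $h\in D\setminus\{0\}$.
3. Choose $z$ with $z\equiv(1,\dots,1)\pmod P$ and $z\equiv z'\pmod{P'}$.

*Output:* $\Lambda_n=\Lambda(z,PP')$.

---

By Bertrand's postulate and Lemma 3.3, the size of $\Lambda_n$ is $PP'\asymp4^n$. Since $|\Sigma(h)|\le d\|h\|_\infty$, the construction gives
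$$
h\in\Lambda_n^\perp\setminus\{0\},\quad\|h\|_\infty\le2^{n+1}\qquad\Longrightarrow\qquad\Sigma(h)=0,\quad h\notin D.\tag{3.3}
$$

### 3.2 Error estimates

First, we estimate the aliasing error.

**Lemma 3.4.** *The lattice $\Lambda_n$ is reconstructing for $H_n^\theta$. For every $k\in H_n^\theta$,*
$$
v(k)^2\sum_{l\sim k,\ l\ne k}\omega(l)^{-2}\lesssim2^{-2\delta n}.
$$

*Proof.* Let $k\in H_n^\theta$ have level $j$, and put $u=n-j^+$, so that $j^-\le\theta u$. We claim that the level $m$ of every $l\sim k$ with $l\ne k$ satisfies
$$
m^+\ge n-(1+\theta)u-c\qquad\text{and}\qquad\lambda m^++m^->b(u).\tag{3.4}
$$
Both inequalities are clear if $m^+>n$. Otherwise $\|k-l\|_\infty\le2^{n+1}$, and (3.3) gives $\Sigma(k)=\Sigma(l)$ and $k-l\notin D$. The first inequality now follows from Lemma 3.1. If the second one failed, we would have $m\in\mathcal M(u,0)$ and hence $k-l\in D$. This proves (3.4).

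Suppose that two distinct elements $k,l$ of $H_n^\theta$ are equivalent. Label them so that $u':=n-m^+\ge u$. Then
$$
\lambda m^++m^-\le\lambda(n-u')+\theta u'\le b(u')\le b(u),
$$
which contradicts (3.4). Hence the lattice is reconstructing.

Next, let $|m'|_1\le n$. Two points of a translate of $B_{m'}$ differ by an element of $B_{m'}+B_{m'}$. By (3.3) and the definition of $D$, they are not equivalent unless they coincide. Covering an arbitrary box $B_m$ by such translates, we see that it contains at most $2^{\max(0,|m|_1-n)}$ points of each class. By (3.2), this number is $\lesssim2^q$ for $m\in\mathcal M(u,q)$.

We group the frequencies $l$ according to the integer $q\ge1$ with
$$
b(u)+q-1<\lambda m^++m^-\le b(u)+q .
$$
By (3.4), their levels lie in $\mathcal M(u,q)$. Since $W(m)=\beta(\lambda m^++m^-)$ and $\beta>1/2$, Lemma 3.2 yields
$$
\sum_{l\sim k,\ l\ne k}\omega(l)^{-2}\lesssim2^{-2\beta b(u)}\sum_{q\ge1}(1+u+q)^d\,2^{(1-2\beta)q}\lesssim(1+u)^d\,2^{-2\beta b(u)}.
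$$
By (2.2), we have $v(k)\lesssim2^{(r+t)(n-u)+t\theta u}$. Using $\delta=(\beta-t)\theta$, we compute
$$
\beta b(u)-(r+t)(n-u)-t\theta u=\delta n+\beta(\theta'-\theta)u .
$$
The quantity in the lemma is thus $\lesssim2^{-2\delta n}(1+u)^d\,2^{-2\beta(\theta'-\theta)u}\lesssim2^{-2\delta n}$. ∎

Combining this estimate with the truncation error gives our main result.

**Theorem 3.5.** *Let (2.1) and (3.1) hold. The lattice $\Lambda_n$ has size $\asymp4^n$, and sampling on it gives*
$$
\|f-\tilde S_{H_n^\theta}f\|_v\lesssim2^{-\delta n}\|f\|_\omega\qquad\text{for all }f\in\mathcal H^{\alpha,\beta,\gamma}(\mathbb T^d).
$$
*Consequently, $g_M\asymp M^{-\delta/2}$ for all $M\in\mathbb N$.*

*Proof.* Insert (2.3) and Lemma 3.4 into (2.4). For the upper bound on $g_M$, take the largest $n$ for which $\Lambda_n$ has size at most $M$. If there is none, then $M\lesssim1$ and $g_M\lesssim1$ suffices. The lower bound is Lemma 2.2. ∎

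For example, if $\alpha=t=0$, $\beta>1/2$ and $r<\beta<2r$, the exact order for $H^\beta_{\rm mix}\to H^r$ is $M^{-(\beta-r)/2}$ in every dimension.

### 3.3 A lower bound beyond the range (3.1)

For $\alpha>0$, the restriction on $\theta$ cannot be dropped.

**Proposition 3.6.** *Let (2.1) hold with $\alpha>0$ and $t=0$, and put*
$$
\xi:=\frac{(d-1)\min(2\theta,\lambda)}{d-1+\lambda}.
$$
*Then $g_M\gtrsim M^{-\delta/(1+\xi)}$. In particular, if $\theta>1/2$, the order $M^{-\delta/2}$ is not attainable for sufficiently large $d$.*

*Proof.* Let $M\ge2$, and let $\Lambda$ have size at most $M$. Define $n>0$ by $2^{(1+\xi)n}=M$, and put $y=\xi n/(d-1)<n$. By Lemma 2.2(a), there is $h\in\Lambda^\perp\setminus\{0\}$ with $|h_1|\le2^n$ and $|h_s|\le2^y$ for $s\ge2$. If $\|h\|_\infty\le2^y$, we replace $h$ by its largest integer multiple with this property. Then $2^{a-1}\le\|h\|_\infty\le2^a$ for some $a\in[y,n]$.

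Put $u=n-a$ and $s=\min(d-1,\lfloor\theta u/y\rfloor)$, and let
$$
k=(h_1,\dots,h_{s+1},0,\dots,0),\qquad l=k-h .
$$
Then $\omega(k)\lesssim2^{\beta(\lambda a+sy)}\le2^{\beta(\lambda a+\theta u)}$.

If $s=d-1$, then $l=0$. Otherwise $sy>\theta u-y$ and $\omega(l)\lesssim2^{\beta(\lambda+d-2-s)y}$, where
$$
(\lambda+d-2-s)y\le(\lambda+d-1)y-\theta u=\min(2\theta,\lambda)(a+u)-\theta u\le\lambda a+\theta u .
$$
Since $\beta(\lambda a+\theta u)=\delta n+ra$ and $\max(v(k),v(l))\gtrsim2^{ra}$, Lemma 2.2(b) gives $e(\Lambda)\gtrsim2^{-\delta n}$.

If $\theta>1/2$, then $\min(2\theta,\lambda)>1$, so that $\xi>1$ for large $d$. ∎

Thus, for $t=0$ and $\alpha>0$, the order $M^{-\delta/2}$ is attained in all dimensions if $\beta>1/2$ and $\theta<1/(2+\alpha/\beta)$. It fails in large dimensions if $\theta>1/2$. The two thresholds meet as $\alpha/\beta\to0$.

**Remark 3.7.** In the preprint [10], Theorem 3.7 is stated for every reconstructing lattice, also when $T>-\alpha/\beta$. It cannot hold in this generality. Take $\alpha=1$, $\beta=4$, $r=2$, $t=0$, $d\ge7$ and $T=1/4$. Then $\mathcal I_N^{d,T,\gamma}$ has reconstructing lattices of size $\lesssim N^2$, cf. [10, Section 2.4], and the theorem would give the order $M^{-\delta/2}$. This contradicts Proposition 3.6 and Remark 2.3, since $\xi>1$. The step that fails is the replacement of $v(k)$ by $v(k+h)$ in the proof of [10, Lemma 3.6]. For the parameters (3.1), Theorem 3.5 provides lattices on which the stated rate does hold.

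## 4 Approximate reconstruction for nonzero isotropic smoothness

We return to the general assumptions (2.1) and use the index set $H_n^\lambda$. In this and the next section, we write $\rho=(\alpha+\beta)n$ and assume
$$
\alpha t\le\beta r.\tag{4.1}
$$
This is automatic if $\alpha\le0$ or $t=0$. It is equivalent to $\theta\le\lambda$, and also to $\lambda t\le r+t$. Hence $H_n^\theta\subset H_n^\lambda$, and (2.2) and (2.3) give
$$
\sup_{k\notin H_n^\lambda}\frac{v(k)}{\omega(k)}\lesssim2^{-\delta n},\qquad\max_{k\in H_n^\lambda}v(k)\lesssim2^{(r+t)n}.\tag{4.2}
$$

To bound the aliasing error, we sort lattice points into residue classes. This is a classical device in the geometry of numbers, cf. [3].

**Lemma 4.1.** *Let $\Lambda$ be reconstructing for $H_n^\lambda$. Then every class $C\in\mathbb Z^d/\Lambda^\perp$ satisfies*
$$
\sum_{k\in C\setminus H_n^\lambda}\omega(k)^{-2}\lesssim2^{-2\rho}.
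$$

*Proof.* Let $k\notin H_n^\lambda$ have level $j$. Let $q\ge1$ be the least integer with $W((j-q)_+)\le\rho$. We call $a=\min(j,q)$ the *type* of $k$. Here subtraction, positive part and minimum are taken componentwise. By minimality of $q$,
$$
W(j)=W((j-q+1)_+)+W(\min(j,q-1))>\rho+\mu(|a|_1-d).\tag{4.3}
$$
Since $(j-q+1)_+\ne0$, we have $q=a^+$. Therefore, $q$ and $S=\{s:j_s\ge q\}=\{s:a_s=q\}$ are determined by the type.

We show that $C$ contains at most $3^d2^{|a|_1}$ points of type $a$. There are at most $\prod_{s\notin S}(3\cdot2^{a_s})$ choices for the components outside $S$. Fix them. The remaining points lie in one coset of
$$
L_S=\{h\in\Lambda^\perp:h_s=0\text{ for }s\notin S\}.
$$
This group is free of rank $|S|$, so the coset splits into $2^{q|S|}$ cosets of $2^qL_S$.

Suppose that $k$ and $l$ have type $a$ and $k-l=2^qh$ with $h\in L_S$. Define $k'_s=\lfloor k_s/2^q\rfloor$ for $s\in S$ and $k'_s=0$ otherwise, and define $l'$ likewise. Then $k'\in B_{(j-q)_+}\subset H_n^\lambda$, and in the same way $l'\in H_n^\lambda$. Moreover, $k'-l'=h\in\Lambda^\perp$. The reconstruction property gives $h=0$. This proves the bound on the number of points.

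By (4.3), the sum in the lemma is
$$
\lesssim2^{-2\rho}\sum_{a\in\mathbb N_0^d}2^{(1-2\mu)|a|_1}\lesssim2^{-2\rho}.\qquad∎
$$

Next, we estimate the lattice size. For $\alpha>0$, let $\kappa$ be given by (1.1). For $\alpha<0$, put $\kappa=2/(\alpha+\beta)$.

**Lemma 4.2.** *If $\alpha\ne0$, there is a reconstructing rank-1 lattice for $H_n^\lambda$ of size $\lesssim2^{\kappa\rho}$.*

*Proof.* Put $\varphi_0=0$ and $\varphi_s=\max_{1\le\sigma\le s}\sigma/(\alpha+\beta\sigma)$. Since $\alpha\ne0$, this maximum is attained at a unique $\sigma_0$, namely $\sigma_0=s$ for $\alpha>0$ and $\sigma_0=1$ for $\alpha<0$. We first show that
$$
Z_s:=\sum_{j\in\mathbb N_0^s,\ W(j)\le\rho}2^{|j|_1}\lesssim2^{\varphi_s\rho},
$$
where $Z_0=1$. It suffices to sum over $j_1\ge\dots\ge j_s$. With $j_{s+1}=0$ and $p_\sigma=j_\sigma-j_{\sigma+1}$, we have
$$
|j|_1=\sum_\sigma\sigma p_\sigma,\qquad W(j)=\sum_\sigma(\alpha+\beta\sigma)p_\sigma .
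$$
Summing the geometric series in $p_{\sigma_0}$ first gives
$$
Z_s\lesssim2^{\varphi_s\rho}\prod_{\sigma\ne\sigma_0}\ \sum_{p\ge0}2^{-(\varphi_s(\alpha+\beta\sigma)-\sigma)p}\lesssim2^{\varphi_s\rho}.
$$

Let $k,l\in H_n^\lambda$ have levels $j,m$, and let $S=\{s:j_s\ge m_s\}$. Then $|k_s-l_s|\le2^{j_s+1}$ on $S$, and $|k_s-l_s|\le2^{m_s+1}$ outside $S$. The restrictions of $j$ to $S$ and of $m$ to its complement both satisfy $W\le\rho$. Hence
$$
|H_n^\lambda-H_n^\lambda|\lesssim\sum_{s=0}^dZ_sZ_{d-s}\lesssim2^{\kappa\rho}.
$$
For $\alpha>0$, the last step uses the concavity of $s\mapsto s/(\alpha+\beta s)$. Since $2^n\le2^{\kappa\rho}$, Lemma 2.1 and Bertrand's postulate give the assertion. ∎

**Theorem 4.3.** *Let (2.1) and (4.1) hold with $\alpha\ne0$. Then*
$$
g_M\lesssim M^{-\delta/(\kappa(\alpha+\beta))}.\tag{4.4}
$$
*This is the exact order in the following cases:*

*(i) $\alpha<0$ or $d=2$, where $g_M\asymp M^{-\delta/2}$;*

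*(ii) $\alpha>0$ and $r=t=0$, where $g_M\asymp M^{-1/\kappa}$.*

*Proof.* Take the lattice from Lemma 4.2. For $k\in H_n^\lambda$, all $l\sim k$ with $l\ne k$ lie outside $H_n^\lambda$. Thus (2.4), (4.2) and Lemma 4.1 give
$$
\|f-\tilde S_{H_n^\lambda}f\|_v\lesssim2^{-\delta n}\|f\|_\omega .
$$
Choosing $n$ as large as the size $M$ permits yields (4.4).

In case (i), we have $\kappa(\alpha+\beta)=2$, and Lemma 2.2 gives the matching lower bound.

In case (ii), put $s_1=\lfloor d/2\rfloor$, $s_2=\lceil d/2\rceil$ and $R_i=M^{1/(\kappa(\alpha+\beta s_i))}$ for $i=1,2$. Then $R_1^{s_1}R_2^{s_2}=M$. By Lemma 2.2(a), every lattice of size at most $M$ has a dual vector $h\ne0$ whose first $s_1$ components are bounded by $R_1$ and whose last $s_2$ components are bounded by $R_2$. Let $k=(h_1,\dots,h_{s_1},0,\dots,0)$ and $l=k-h$. Then
$$
\omega(k)\lesssim R_1^{\alpha+\beta s_1}=M^{1/\kappa},\qquad\omega(l)\lesssim R_2^{\alpha+\beta s_2}=M^{1/\kappa}.
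$$
Lemma 2.2(b) completes the proof. ∎

For $\alpha>0$ and $d\ge3$, we have $\kappa(\alpha+\beta)>2$. In case (ii), the lower bound $M^{-\delta/2}$ is therefore not sharp. In the range (3.1), the lattices of Section 3 improve on (4.4) by a power of $M$.

## 5 Approximate reconstruction by sampling at perturbed rank-1 lattice nodes

Let $I=H_n^\lambda$, let $\Lambda$ be reconstructing for $I$, and let $y_\nu=x_\nu+\Delta_\nu$ be the sampling nodes. We put $\varepsilon_2=\max_\nu\|\Delta_\nu\|_2$ and $K=\max_{k\in I}\|k\|_2\in[2^n,\sqrt d\,2^n]$, and we assume
$$
\vartheta:=2\pi K\varepsilon_2<\ln2.\tag{5.1}
$$
The condition $\|\Delta_\nu\|_\infty<\ln2/(2\pi d\,2^n)$ of [10, Theorem 4.4] implies (5.1).

For $w\in\mathbb C^M$, let $|w|^2=M^{-1}\sum_\nu|w_\nu|^2$. We write $g|_\Lambda$ and $g|_Y$ for the vectors of values of $g$ at the nodes $x_\nu$ and $y_\nu$. For a trigonometric polynomial $g$, Taylor's formula reads
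$$
g|_Y=\sum_{p\ge0}E_pg,\qquad E_pg:=\Big(\frac{(\Delta_\nu\cdot\nabla)^pg(x_\nu)}{p!}\Big)_{\nu=0}^{M-1}.
$$
As in [10], we fix $p_0\in\mathbb N\cup\{\infty\}$ with $p_0\ge\alpha+\beta$ and put $A=\sum_{p<p_0}E_p$. The approximation $\tilde S^Y_If$ is the minimizer of $\big|Ag-f|_Y\big|$ over $g\in\Pi_I$.

The next lemma is a Euclidean version of the Taylor argument in [10, Section 4]. For related estimates, see [1].

**Lemma 5.1.** *Let $J\subset\mathbb Z^d$ be finite, and let $c_k>0$ be such that $\big|g|_\Lambda\big|^2\le\sum_kc_k^2|\hat g_k|^2$ for all $g\in\Pi_J$. Then all $g\in\Pi_J$ satisfy*
$$
|E_pg|\le\frac{(2\pi\varepsilon_2)^p}{p!}\Big(\sum_k\|k\|_2^{2p}c_k^2|\hat g_k|^2\Big)^{1/2}.\tag{5.2}
$$
*If, in addition, (5.1) holds and $J$ lies in an integer translate of $[-2^n,2^n]^d$, then*
$$
\big|g|_Y\big|\le2^{\sqrt d}\Big(\sum_kc_k^2|\hat g_k|^2\Big)^{1/2}.\tag{5.3}
$$

*Proof.* By the Cauchy–Schwarz inequality,
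$$
|(\Delta_\nu\cdot\nabla)^pg(x_\nu)|^2\le\varepsilon_2^{2p}\sum_{s_1,\dots,s_p}|\partial_{s_1}\cdots\partial_{s_p}g(x_\nu)|^2 .
$$
Averaging over $\nu$ and applying the hypothesis to each derivative gives (5.2). Multiplication by a character preserves absolute values, so for (5.3) we may assume $J\subset[-2^n,2^n]^d$. Summing (5.2) over $p$ gives the factor $\exp(2\pi\varepsilon_2\sqrt d\,2^n)\le2^{\sqrt d}$. ∎

The following theorem gives the rate of [10, Corollary 5.3] for $T=-\alpha/\beta$ without the additional smoothness required there.

**Theorem 5.2.** *Let (2.1), (4.1) and (5.1) hold, and let $\Lambda$ be any reconstructing rank-1 lattice for $I=H_n^\lambda$. Then $\tilde S_I^Yf$ is unique, and*
$$
\|f-\tilde S_I^Yf\|_v\lesssim\frac{2^{-\delta n}}{2-\mathrm e^\vartheta}\,\|f\|_\omega .
$$

*Proof.* For $g\in\Pi_I$, we have $|E_0g|=\|g\|_{L^2}$. Hence (5.2) with $c_k=1$ gives
$$
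|Ag|\ge(2-\mathrm e^\vartheta)\|g\|_{L^2},
$$
and the minimizer is unique. The vector $A(\tilde S_I^Yf-S_If)$ is the orthogonal projection of the residual
$$
w:=f|_Y-AS_If=\sum_{p\ge p_0}E_pS_If+(f-S_If)|_Y
$$
onto $A\Pi_I$. Therefore, $\|\tilde S_I^Yf-S_If\|_{L^2}\le|w|/(2-\mathrm e^\vartheta)$. By (4.2), it remains to prove $|w|\lesssim2^{-\rho}\|f\|_\omega$.

For $k\in I$ and $p\ge p_0$, we have $\|k\|_2^p\lesssim K^{p-\alpha-\beta}\omega(k)$, uniformly in $p$. By (5.2), the first term of $w$ has norm
$$
\lesssim\mathrm e^\vartheta K^{-(\alpha+\beta)}\|f\|_\omega\lesssim2^{-\rho}\|f\|_\omega .
$$

For the second term, we write
$$
f-S_If=f_*+\sum_{j^+>n}f_j .
$$
Here $f_*$ contains the frequencies in $J=(\mathbb Z^d\cap[-2^n,2^n]^d)\setminus I$, and $f_j$ contains those of level $j$.

For $g\in\Pi_J$, we have $\big|g|_\Lambda\big|^2=\sum_C|\sum_{k\in C}\hat g_k|^2$, where $C$ runs through the classes. By Lemma 4.1 and the Cauchy–Schwarz inequality, the hypothesis of Lemma 5.1 holds with $c_k\asymp2^{-\rho}\omega(k)$. Thus (5.3) gives $\big|f_*|_Y\big|\lesssim2^{-\rho}\|f\|_\omega$.

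Now let $j^+>n$, so that $W(j)>\rho$. Put $j'=\lfloor\rho j/W(j)\rfloor$ componentwise. Then $B_{j'}\subset I$ and
$$
|j|_1-|j'|_1\le\Big(1-\frac\rho{W(j)}\Big)|j|_1+d\le\frac{W(j)-\rho}\mu+d .
$$
We split $f_j$ into at most $2^{|j|_1-|j'|_1}$ polynomials with disjoint spectra, each contained in a translate of $B_{j'}$. The lattice is reconstructing for each translate, so (5.3) applies to each piece with $c_k=1$. The triangle and Cauchy–Schwarz inequalities give
$$
\big|f_j|_Y\big|\lesssim2^{(W(j)-\rho)/(2\mu)}\|f_j\|_{L^2}\lesssim2^{-\rho}\,2^{-(1-\frac1{2\mu})(W(j)-\rho)}\|f\|_\omega .
$$
Since $\mu>1/2$ and $W(j)-\rho=(\alpha+\beta)(j^+-n)+\beta j^-$, the sum over all $j$ with $j^+>n$ is $\lesssim2^{-\rho}\|f\|_\omega$. ∎

Finally, we let an adversary choose the perturbation. Let $g_{M,\varepsilon}$ be the infimum, over all rank-1 lattices of size at most $M$, of $\sup_Ye(Y)$. The supremum is taken over all node sets $Y$ with $\|\Delta_\nu\|_\infty\le\varepsilon$. The nodes are known to the algorithm.

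**Corollary 5.3.** *Under the assumptions of Theorem 4.3, in its cases (i) and (ii),*
$$
g_{M,\varepsilon}\asymp g_M+\varepsilon^\delta\qquad\text{for all }M\in\mathbb N,\ 0\le\varepsilon\le1 .
$$

*Proof.* Take the largest $n$ such that the lattice of Lemma 4.2 has size at most $M$ and $2\pi d\,2^n\varepsilon\le1/2$. Then $\vartheta\le1/2$, and Theorems 5.2 and 4.3 give
$$
g_{M,\varepsilon}\lesssim2^{-\delta n}\lesssim g_M+\varepsilon^\delta .
$$
If no such $n$ exists, the right-hand side is $\gtrsim1$ and the bound is trivial.

Clearly $g_{M,\varepsilon}\ge g_M$. For $\varepsilon>0$, let $L=\lceil1/(2\varepsilon)\rceil$ and move the first coordinate of every node to a nearest multiple of $1/L$. Then $e_{(L,0,\dots,0)}-1$ vanishes at all nodes. Hence $g_{M,\varepsilon}\gtrsim L^{-\delta}\gtrsim\varepsilon^\delta$. ∎

## 6 Conclusion

We determined the exact order of rank-1 lattice sampling in the range (3.1), for negative isotropic smoothness, and for positive isotropic smoothness with the error in $L^2$. In each case, the order is attained by a linear method that needs one univariate FFT. In the last two cases, we also determined the exact effect of perturbing the nodes.

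Our bounds do not give the exact order for $\alpha=0$ with $2r\le\beta-t$. They also leave it undetermined for $\alpha>0$, $d\ge3$ and $(r,t)\ne(0,0)$ outside the range (3.1). Theorem 3.5 and Proposition 3.6 suggest that, in the latter case, the answer depends on how much degeneracy of the dual lattice can be exploited.
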